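# Spectrum-Blind Support Recovery at the Minimal Rate from Finitely Many Correlations

Claude

*Autonomous unpublished manuscript*

*Abstract*—The modulated wideband converter samples a real signal with $N$ bands of width at most $B$ through $m$ channels, here of rate $B$ each. With suitable waveforms, $2N$ channels determine the signal. However, the standard guarantee for finding its support from one correlation matrix requires $4N$. We study how far this can be lowered when the data are exact, noiseless correlation matrices at lags $0,\dots,J$. Every converter needs $m\ge 2N+\lfloor N/(2J+2)\rfloor$. Conversely, whenever every $2N$ columns of the sampling matrix are independent, a finite $J$, depending on the matrix but not on the signal, determines the support of every input. We also construct converters for which $J=O(N\log N)$ suffices at $m=2N$, for any Nyquist rate. This is optimal up to the logarithm. For a single correlation matrix, the least possible number of channels lies between $5N/2$ and $\lceil 8N/3\rceil$. These are identifiability results. The constructed converters use real waveforms that are not sign patterns, and they are ill-conditioned.

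## I. Introduction

A multiband signal occupies $N$ narrow intervals of a wide spectrum. When their positions are unknown, the minimal sampling rate is $2NB$ [2]. The modulated wideband converter (MWC) of Mishali and Eldar [1] attains this rate with $2N$ channels. Its samples mix the slices of the spectrum, and once the active slices are known, a pseudoinverse recovers the signal.

The active slices are found by the continuous to finite (CTF) block, which reduces the infinite sample stream to one correlation matrix. Since a band may straddle two slices, the guarantee for this step requires $4N$ channels [1, Sec. IV-C]. The SBR2 algorithm of [2] works with $2N$ by bisecting the spectrum adaptively, but it fails on some signals.

We ask whether a fixed, finite list of correlations can identify the support of *every* multiband signal at the minimal rate, and how long that list must be. It is not evident that any finite list will do. The model is infinite-dimensional, the part of a band that crosses into the next slice can be arbitrarily narrow and weak, and different bands can be fully correlated.

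Our first contribution is a lower bound for all mixing waveforms. One correlation matrix needs at least $5N/2$ channels, and the minimal rate needs lags up to at least $N/2$. Our second contribution is that finitely many lags do suffice at the minimal rate, under the same rank condition that [1] uses for uniqueness from the full samples. The third is a family of converters that nearly meets the lower bound at both ends. Table I summarizes the results.

TABLE I. Support identification for all signals, from exact correlations

| Converter | Largest lag $J$ | Channels |
|---|---|---|
| Every $4N$ columns independent [1], [2] | $0$ | $4N$ suffice |
| Any (Theorem 1) | any | $2N+\lfloor N/(2J+2)\rfloor$ necessary |
| Every $2N$ columns independent (Theorem 2) | finite | $2N$ suffice |
| Geometric (Theorem 3) | $O(N\log N)$ | $2N$ suffice |
| Geometric (Theorem 4) | $0$ | $\lceil 8N/3\rceil$ suffice |

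Section II formulates the problem. Section III proves the lower bound, Section IV treats the minimal rate, and Section V analyzes the geometric converter. Section VI reviews related work.

## II. Formulation and Background

### A. Problem formulation

We use the setting of [1] with $f_s=f_p=B$, in units where $B=1$. The Nyquist rate is an odd integer $L=2L_0+1>5N/2$, and $N\ge2$ is even. The model $\mathcal M$ consists of the real signals $x\in L_2$ whose Fourier transform $X$ is piecewise continuous and supported in $N$ disjoint subintervals of $[-L/2,L/2]$, each of length at most $1$.

For $f\in\mathcal F=(-1/2,1/2)$ and $|l|\le L_0$, the $l$th slice is $z_l(f)=X(f+l)$. The sample vectors $\mathbf y[n]\in\mathbb R^m$ have Fourier transform
$$\mathbf y(f)=\mathbf A\mathbf z(f).\tag{1}$$
Each row of $\mathbf A$ lists Fourier coefficients of one real periodic waveform, so the columns satisfy $\mathbf a_{-l}=\overline{\mathbf a_l}$. Every matrix with this symmetry arises from real waveforms.

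The support $S(x)$ is the set of $l$ for which $z_l$ is not zero almost everywhere. The correlation matrices are
$$\mathbf Q_k=\sum_n\mathbf y[n+k]\mathbf y[n]^T=\int_{\mathcal F}e^{j2\pi kf}\,\mathbf y(f)\mathbf y(f)^H\,df,\tag{2}$$
with $\mathbf Q_{-k}=\mathbf Q_k^H$. The CTF uses $\mathbf Q_0$.

*Definition 1:* A converter is *$J$-identifying* if any two signals in $\mathcal M$ with the same $\mathbf Q_0,\dots,\mathbf Q_J$ have the same support.

Always $|S(x)|\le2N$. Hence, if every $2N$ columns of $\mathbf A$ are independent, the support and the samples give $x$ through $\mathbf z_S=\mathbf A_S^\dagger\mathbf y$.

### B. The band graph

Enclose each band in an interval $[l+e,\,l+1+e]$ with $-L_0\le l<L_0$ and $|e|\le1/2$. We regard the band as an edge with lower end $l$, upper end $l+1$ and *offset* $e$. It contributes a *lower piece* to $z_l$, supported in $f>e$, and an *upper piece* to $z_{l+1}$, supported in $f<e$. Pieces of one signal in the same slice have disjoint supports.

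Two signals $x,x'$ thus give a multigraph with $2N$ edges, some of which may carry zero pieces. Let $\Omega$ be the set of their ends. We call a connected component without parallel edges a *path*. A path has one more vertex than it has edges, and every other component has at most as many vertices as edges. If there are $c$ paths, then
$$|\Omega|\le 2N+c.\tag{3}$$

The offsets cut $\mathcal F$ into open *cells*. At a point $f$ of a cell, an edge *turns on* its lower end if $e<f$ and its upper end if $e>f$. Let $T$ and $T'$ be the vertices turned on by the edges of $x$ and $x'$, respectively. These sets depend only on the cell, and they contain the supports of $\mathbf z(f)$ and $\mathbf z'(f)$. Let $C$ be the union of $T\cap T'$ over all cells.

*Lemma 1:* In every cell, $|C\cup T\cup T'|\le2N$, and every path has a vertex outside $C\cup T\cup T'$.

*Proof:* Fix $f$ in the cell and let $l\in C\setminus(T\cup T')$. An edge with lower end $l$ can turn on $l$ only to the right of $f$. An edge with upper end $l$ can do so only to the left of $f$. Since two edges turn on $l$ simultaneously somewhere, those two edges are parallel.

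Consequently, each vertex of $C\cup T\cup T'$ is either an end of a class of at least two parallel edges, or the one end turned on by some other edge. There are at most $2N$ such vertices.

In a path, take the lower end of the leftmost edge with $e>f$, or the rightmost vertex if there is no such edge. This vertex is not in $T\cup T'$. It lies on no parallel edges, so it is not in $C$. ∎

## III. Trading Lags for Channels

*Theorem 1 (Necessary condition):* Every $J$-identifying converter satisfies
$$m\ge 2N+\left\lfloor\frac{N}{2J+2}\right\rfloor.\tag{4}$$
In particular, $J=0$ requires $m\ge5N/2$, and $m=2N$ requires $J\ge N/2$.

*Proof:* Put $c=\lfloor N/(2J+2)\rfloor$ and suppose that $m<2N+c$. We construct two signals, labeled $0$ and $1$, with equal correlations and different supports. Labels are read modulo $2$.

**Band positions.** Let $h=1/(2J+2)$, $\eta=3h/4$, and $\theta_i=-1/2+ih$ for $0\le i\le2J+2$. A *chain* consists of consecutive slices, numbered $0,\dots,4J+4$. Signal $i$ receives the edge $(2i-1,2i)$ with offset $\theta_i-\eta$ and the edge $(2i,2i+1)$ with offset $\theta_i+\eta$, whenever both ends exist. Each signal gets $2J+2$ disjoint bands. The regions in which the slices are allowed to be nonzero are as follows.

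- Slice $2i$ is *private* to signal $i$, and is allowed where $|f-\theta_i|>\eta$.
- Slice $2i+1$ is *shared*. It is allowed in signal $i$ for $f<\theta_i+\eta$, and in signal $i+1$ for $f>\theta_{i+1}-\eta$.

Take $c$ disjoint chains. Give each signal $N-c(2J+2)$ further private slices, allowed on all of $\mathcal F$. Each signal now has $N$ bands, and $2N+c$ slices are in use.

A chain is symmetric under reflection about its center. We can therefore arrange the bands of each signal symmetrically about zero, by placing one chain at the center if $c$ is odd and everything else in mirror pairs.

For $s\in\{0,1\}$, let $E_s$ be the set of $f\in\mathcal F$ at distance less than $h/4$ from some $\theta_i$ with $i\not\equiv s$. Modulo $1$, this set has period $1/(J+1)$ and measure $1/4$. Hence
$$\int_{E_s}e^{j2\pi kf}df=\delta_k/4,\qquad |k|\le J,\tag{5}$$
where $\delta_k$ is the Kronecker delta. We need four properties.

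1. All private slices of signal $s$ are allowed on $E_s$.
2. Each shared slice is allowed in some signal $s$ on a subinterval of $E_s$. For slice $2i+1$ with $i\ge1$, use signal $i$ near $\theta_{i-1}$. For $i=0$, use signal $1$ near $\theta_2$.
3. Any two shared slices, from any chains, are allowed together on an interval in some signal. For positions $2i+1\ge2i'+1$, use signal $i$, near $-1/2$ if $i\equiv i'$ and near $\theta_i$ otherwise.
4. Slice $2i+1$ is allowed in both signals on $(\theta_{i+1}-\eta,\theta_i+\eta)$.

**A null vector.** Since $m<2N+c$, there is a nonzero $\mathbf p$, supported on the slices in use, with $\mathbf A\mathbf p=\mathbf 0$. By the symmetry of $\mathbf A$ we may take $p_{-l}=\overline{p_l}$.

There are at most $N$ shared slices. If $\mathbf p$ is supported on them, then $\mathbf z(f)\equiv\mathbf p$ is a nonzero signal in $\mathcal M$ with zero samples, and we are done. Assume therefore that $p_l\ne0$ for some private $l$.

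Assign each private slice to its owner, and each shared slice to a signal given by property 2. This splits $\mathbf p=\mathbf p_0+\mathbf p_1$, with $\mathbf A\mathbf p_0=-\mathbf A\mathbf p_1$.

**Matching the moments.** For each signal we build a finite list of functions $\boldsymbol\zeta:\mathcal F\to\mathbb C^L$ that respect its allowed regions. Let $\mathbf Z_k^{(s)}$ be the sum of $\int e^{j2\pi kf}\boldsymbol\zeta\boldsymbol\zeta^Hdf$ over list $s$. The goal is
$$\mathbf Z_k^{(0)}-\mathbf Z_k^{(1)}=\frac{\delta_k}{4}\left(\mathbf p_0\mathbf p_0^H-\mathbf p_1\mathbf p_1^H\right),\qquad|k|\le J.\tag{6}$$
Exponentials are linearly independent on any interval. So a trigonometric polynomial $u$, restricted to a given interval, can have any prescribed moments $\int e^{j2\pi kf}u\,df$ for $|k|\le J$. It can be taken real if those moments are conjugate symmetric.

First, put one function in list $s$. Its private coordinates are $p_l1_{E_s}$. Its shared coordinates assigned to $s$ are $p_lu_l$, where $u_l$ is real, is supported on the interval of property 2, and has the moments (5). Now (6) holds in every entry that has a private index.

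Next, for each unordered pair of distinct shared slices $l,l'$, use the signal and interval of property 3. Add a function supported on that interval, with coordinate $l$ equal to $1$, coordinate $l'$ equal to $u$, and all others zero. A suitable $u$ corrects the entries $(l',l)$ and $(l,l')$ of (6). No other off-diagonal entry changes.

Finally, for each shared $l$, choose a real $u$ on the interval of property 4 whose moments equal the remaining deficit in entry $(l,l)$. Add $\sqrt{\max(u,0)}$ to list $0$ and $\sqrt{\max(-u,0)}$ to list $1$, both in coordinate $l$. This gives (6), and hence
$$\mathbf A\mathbf Z_k^{(0)}\mathbf A^H=\mathbf A\mathbf Z_k^{(1)}\mathbf A^H,\qquad |k|\le J.\tag{7}$$

**From lists to real signals.** Append to each list the mirror images $\overline{\zeta_{-l}(-f)}$ of its members. This preserves the allowed regions and, by the symmetry of $\mathbf A$, also (7). Pad the list with zeros to $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_R$, with $R$ a power of two.

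The Hobby–Rice theorem [3] states that, given finitely many real integrable functions on an interval, the interval splits into two finite unions of intervals that each carry half of every integral. Applying it repeatedly, split $(0,1/2)$ into $R$ parts, each carrying the fraction $1/R$ of all the integrals $\int_0^{1/2}e^{j2\pi kf}\boldsymbol\zeta_r\boldsymbol\zeta_r^Hdf$, $|k|\le J$. Set $\mathbf z=\sqrt R\,\boldsymbol\zeta_r$ on part $r$, and extend by $z_l(-f)=\overline{z_{-l}(f)}$.

The result is a signal in $\mathcal M$ with the same moments as its list. By (7), the two signals have equal $\mathbf Q_0,\dots,\mathbf Q_J$. A private slice with $p_l\ne0$ lies in the support of exactly one of them. ∎

## IV. Recovery at the Minimal Rate

Given two signals, we construct a trigonometric polynomial whose values are Hermitian forms. At each frequency it is nonnegative on the samples of one signal and nonpositive on those of the other. The difficulty is to bound its degree when the offsets cluster at arbitrarily small scales. We first treat two cells at a time, and then glue the results.

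### A. Two cells

Let $\sigma_1,\sigma_2$ be linear involutions of a finite-dimensional complex Hilbert space $\mathcal E$. Let $W_i$ and $W_i'$ be the $+1$ and $-1$ eigenspaces of $\sigma_i$. A *certificate with margin $\gamma$* is a pair of Hermitian forms $F,G$ of norm at most $1$, with the signs

| | $W_1$ | $W_1'$ | $W_2$ | $W_2'$ |
|---|---|---|---|---|
| $F$ | $\ge0$ | $\le0$ | $\ge0$ | $\le0$ |
| $G$ | $\ge0$ | $\le0$ | $\le0$ | $\ge0$ |

and with $|F(v)|+|G(v)|\ge\gamma\|v\|^2$ on each of the four subspaces.

Put $\Theta=\sigma_2\sigma_1$. Let $\Pi_-$ be its spectral projection for the negative real eigenvalues, and let $\Pi_+=I-\Pi_-$. A certificate is *split* if $F=F\circ\Pi_+$ and $G=G\circ\Pi_-$.

*Lemma 2:* Every pair of involutions has a split certificate with positive margin. If a pair has a split certificate with margin $\gamma$, then every sufficiently close pair of involutions has a certificate with margin $\gamma/2$.

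*Proof:* Since $\sigma_i\Theta\sigma_i=\Theta^{-1}$, and the negative axis is closed under inversion, both involutions commute with $\Pi_\pm$.

Restrict first to the range of $\Pi_+$. We claim that some $F$ is positive definite on $W_1,W_2$ and negative definite on $W_1',W_2'$. Otherwise, by separation of convex sets, there are positive semidefinite matrices $Y_i,Y_i'$, not all zero and with ranges in $W_i,W_i'$, such that $Y_1+Y_2=Y_1'+Y_2'$.

Put $D=Y_1-Y_1'=Y_2'-Y_2$ and $P_i=Y_i+Y_i'$. Then $P_1=\sigma_1D$ and $P_2=-\sigma_2D$. So $P_1$ and $P_2$ have the same kernel, and hence the same nonzero range. Moreover, $\Theta P_1=-P_2$. On that range, $\Theta=-P_2P_1^{-1}$ has negative eigenvalues, a contradiction.

On the range of $\Pi_-$, the same argument applied to $(\sigma_1,-\sigma_2)$ gives $G$. Composing with $\Pi_\pm$ and normalizing gives a split certificate.

For a nearby pair, let $\tilde\Pi_-$ be the spectral projection for the eigenvalues close to the negative eigenvalues of $\Theta$, and let $\tilde\Pi_+=I-\tilde\Pi_-$. This group of eigenvalues is again closed under inversion. Thus $\tilde\Pi_\pm$ commute with the new involutions, and they vary continuously.

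On the intersections of the four subspaces with the range of $\Pi_+$, the form $F$ is definite. The same holds for $G$ and $\Pi_-$. Hence $F\circ\tilde\Pi_+$ and $G\circ\tilde\Pi_-$ have the required signs. After normalization, their margin is at least $\gamma/2$ for small perturbations. ∎

### B. A cover by rational functions

*Lemma 3:* Cut $\mathbb R$ at finitely many points into $K\ge3$ open cells. There are $M=O(K)$ functions $\psi_r$, each a ratio of real polynomials of degree at most $2$, such that:

1. each of the sets $\{\psi_r>1\}$ and $\{\psi_r<-1\}$ lies in a single cell;
2. $\max_r|\psi_r|\ge2$ almost everywhere.

The implied constant is absolute.

*Proof:* Call two distinct cells *visible* if all cells between them are strictly shorter than both. There are at most $2K$ visible pairs, since the shorter cell and a direction determine the pair.

For a visible pair, let $R\le\infty$ be the smaller length, $D$ the distance between the two cells, and $\xi_0$ the midpoint of the gap between them. If $R=\infty$, then $D>0$ because $K\ge3$. Include the function
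$$\psi(\xi)=\left(\frac{\xi-\xi_0}{R}+\frac{D}{\xi-\xi_0}\right)^{-1}.\tag{8}$$
It has the sign of $\xi-\xi_0$. Outside the two cells, either $|\xi-\xi_0|\le D/2$ or $|\xi-\xi_0|\ge R$, so $|\psi|\le1$ there. Thus property 1 holds for (8).

Consider a point $\xi$ in a cell of length $\ell$, whose distance from the nearest endpoint $q$ lies in $[2^k,2^{k+1})$, $k\in\mathbb Z$. Starting at $q$ and moving away from the cell, take the maximal run of cells shorter than $2^{k+4}$. Let $D$ be its total length, possibly zero. Call the triple (cell, $q$, $k$) *regular* if $\ell\ge2^{k+4}$ and $D\le2^{k-2}$.

For a regular triple, our cell and the cell following the run are visible, with $R\ge2^{k+4}$. Since $2^k\le|\xi-\xi_0|\le3\cdot2^k$, their function (8) satisfies $1/|\psi(\xi)|\le3/16+1/4<1/2$.

For every other triple that occurs, put $\delta=\min(2^{k+1},\ell/2)$ and include $\psi(\xi)=\delta/(\xi-\xi_1)$, where $\xi_1$ is the point of the cell at distance $\delta$ from $q$. Then $|\psi|\le1$ outside the cell, and $|\psi|\ge2$ at the points belonging to the triple.

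It remains to count these triples. Always $\ell\ge2^{k+1}$, so at most $6K$ of them have $\ell<2^{k+4}$. The others have $1<4D/2^k$, and for fixed $k$ and direction their runs are disjoint. Summing over the lengths $\ell'$ of the bounded cells, their number is at most
$$2\sum_{\ell'}\ \sum_{k:\,2^{k+4}>\ell'}\frac{4\ell'}{2^k}\le256K.\qquad∎$$

### C. Finitely many lags

Assume that every $2N$ columns of $\mathbf A$ are independent. For two signals, define
$$\mathcal E=\operatorname{span}(\mathbf A_\Omega)/\operatorname{span}(\mathbf A_C).$$
In each cell, the sets $T\setminus C$ and $T'\setminus C$ are disjoint. By Lemma 1, their columns are jointly independent in $\mathcal E$. So there is an involution of $\mathcal E$ that fixes the former columns and negates the latter. We say that it *fits* the cell.

*Proposition 1:* Fix a Hilbert norm on $\mathcal E$ and $\gamma\in(0,1]$. Suppose that every ordered pair of cells, equal or not, has fitting involutions with a certificate of margin $\gamma$. If the two signals have the same $\mathbf Q_k$ for $0\le k\le C_0N\log(2N/\gamma)$, where $C_0$ is an absolute constant, then their supports agree.

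*Proof:* Add cut points if needed so that there are at least three cells. Apply Lemma 3 in the variable $\xi=\tan\pi f$, obtaining $M=O(N)$ functions. Let $(F_r,G_r)$ be a certificate whose first cell contains $\{\psi_r>1\}$ and whose second contains $\{\psi_r<-1\}$. Choose the least integer $n$ with $4^n\gamma>2M$, and set
$$\Phi_f=\sum_{r=1}^M\psi_r^{2n}\,(F_r+\psi_rG_r).\tag{9}$$

Let $v$ be the image of $\mathbf y(f)$ in $\mathcal E$. By the sign table, a term of (9) with $|\psi_r|>1$ contributes at least $|\psi_r|^{2n}\gamma\|v\|^2$. Any other term contributes at least $-2\|v\|^2$. Some $|\psi_r|$ is at least $2$, so almost everywhere
$$\Phi_f(v)\ge(4^n\gamma-2M)\|v\|^2.$$
In the same way, the image $v'$ of $\mathbf y'(f)$ satisfies $\Phi_f(v')\le-(4^n\gamma-2M)\|v'\|^2$.

Multiplying numerator and denominator by $\cos^2\pi f$ writes $\psi_r=\alpha_r/\beta_r$, where $\alpha_r,\beta_r$ are real trigonometric polynomials of degree at most $1$. Therefore $\Psi_f=\big(\prod_r\beta_r^{2n+2}\big)\Phi_f$ is a trigonometric polynomial of degree at most $M(2n+2)=O(N\log(2N/\gamma))$. By (2), equality of the correlations up to this lag gives
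$$\int\Psi_f(v)\,df=\int\Psi_f(v')\,df.$$
The left integrand is nonnegative and the right is nonpositive. Both vanish, so $v=v'=0$ almost everywhere.

By Lemma 1, the columns indexed by $C\cup T\cup T'$ are independent. Hence $\mathbf z$ and $\mathbf z'$ are supported in $C$. The diagonal of $\mathbf A_C^\dagger\mathbf Q_0(\mathbf A_C^\dagger)^H$ then lists the slice energies of both signals, so their supports agree. ∎

*Theorem 2 (Sufficient condition):* If every $2N$ columns of $\mathbf A$ are independent, then the converter is $J$-identifying for some finite $J$ that depends only on $\mathbf A$ and $N$.

*Proof:* Give $\mathcal E$ the Euclidean quotient norm. The certificate problem for two cells depends only on $\Omega$, $C$, and the sets $T,T'$ of those cells. There are finitely many possibilities for these index sets, and Lemma 2 gives a positive margin for each. Apply Proposition 1 with the smallest of these margins, capped at $1$. ∎

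Theorem 2 covers sign waveforms at $m=2N$. For example, take $2N$ consecutive cyclic shifts of a length-$L$ sign pattern whose discrete Fourier transform has no zero. Then $\mathbf A$ is a Vandermonde matrix with distinct nodes, up to nonzero column factors.

## V. A Nearly Optimal Converter

### A. System description

Fix $\lambda>1$. The *geometric converter* has the row space spanned by the sequences $(\lambda^{al})_l$, where $a$ runs from $-(m-1)/2$ to $(m-1)/2$ in unit steps. Its rows are $\cosh(al\ln\lambda)$ for $a\ge0$ and $j\sinh(al\ln\lambda)$ for $a>0$, so it is realized by real waveforms. Any $m$ or fewer of its columns are independent.

For two signals, put $t=|\Omega|-m$. If $t\le0$, then $\mathbf A_\Omega$ is injective, and equal $\mathbf Q_0$ already implies equal supports. If $t\ge1$, the standard description of the kernel of a Vandermonde matrix gives
$$\ker\mathbf A_\Omega=\big\{(w_l\,g(\lambda^l))_{l\in\Omega}:\ g\text{ a polynomial of degree}<t\big\},\tag{10}$$
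with fixed nonzero real weights $w_l$.

### B. Number of lags at the minimal rate

*Theorem 3:* There is an absolute constant $C_1$, and for each $N$ a number $\lambda_0(N)$, with the following property. For every $L$ and every $\lambda\ge\lambda_0(N)$, the geometric converter with $m=2N$ is $\lceil C_1N\log N\rceil$-identifying.

*Proof:* By Proposition 1, it suffices to obtain a margin of order $1/N$. We may assume $t\ge1$.

By (3) there are at least $t$ paths. Choose half-integers $s_1<\dots<s_{t-1}$ that cut $\Omega$ into consecutive blocks $\Omega_0,\dots,\Omega_{t-1}$, each containing a path. Put
$$h_a(l)=al-(s_1+\dots+s_a),\qquad h(l)=\max_{0\le a<t}h_a(l).$$
Then $h_a=h$ on $\Omega_a$, and $h_a\le h-1/2$ on the rest of $\Omega$.

Divide coordinate $l$ by $w_l\lambda^{h(l)}$. The kernel (10) now has the basis $\mathbf k_a=(\lambda^{h_a(l)-h(l)})_l$. Each entry of $\mathbf k_a$ differs from that of the indicator of $\Omega_a$ by at most $\lambda^{-1/2}$.

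The space $\mathcal E$ is $\mathbb C^{\Omega\setminus C}$ modulo the restrictions of the $\mathbf k_a$. By Lemma 1, each $\Omega_a\setminus C$ is nonempty. For large $\lambda$, the quotient map therefore identifies $\mathcal E$ with the space of vectors that sum to zero on each $\Omega_a\setminus C$. We use the Euclidean norm of this space for all cells.

Fix two cells, with sets $T_i,T_i'$ for $i=1,2$. For each $i$, use Lemma 1 to choose in each block one vertex outside $C\cup T_i\cup T_i'$. Define $\epsilon_i$ on $\Omega\setminus C$ to be $0$ on the chosen vertices, $+1$ on $T_i$, and $-1$ elsewhere.

For large $\lambda$, the coordinate vectors with $\epsilon_i\ne0$ form a basis of $\mathcal E$. Multiplying them by $\epsilon_i$ defines a fitting involution $\sigma_i$. As $\lambda\to\infty$, it converges to the involution obtained by replacing each $\mathbf k_a$ with the indicator of $\Omega_a$.

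The limit is an orthogonal direct sum over the blocks. Within a block, group the vertices into classes according to $(\epsilon_1,\epsilon_2)$. The vectors that are supported on one class and sum to zero are joint eigenvectors. On them, one of the pairs $(\pm\|v\|^2,0)$ and $(0,\pm\|v\|^2)$ is a split certificate with margin $1$.

The orthogonal complement of all these vectors is spanned by the images of the class indicators, and it is invariant under both involutions. In terms of these generators, the involutions depend only on which of the nine values of $(\epsilon_1,\epsilon_2)$ occur. Give this space, temporarily, the quotient norm induced by the Euclidean norm of the coefficients. Lemma 2 then gives a split certificate whose margin is at least an absolute constant $\gamma_0\in(0,1]$.

Each class has between $1$ and $4N$ vertices, so the true squared norm is between $1$ and $4N$ times the temporary one. Taking the direct sum, the limit has a split certificate with margin $\gamma_0/(4N)$.

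By Lemma 2, the margin $\gamma_0/(8N)$ holds for all sufficiently large $\lambda$. Since $|\Omega|\le4N$, there are finitely many limit configurations up to relabeling. The error bound $\lambda^{-1/2}$ does not depend on the band positions. So the threshold on $\lambda$ depends only on $N$. ∎

### C. A single correlation matrix

*Theorem 4:* For every $L$ and every $\lambda\ge100$, the geometric converter with $m=\lceil8N/3\rceil$ is $0$-identifying.

*Proof:* Let two signals have the same $\mathbf Q_0$. Their channel outputs have the same Gram matrix in $L_2(\mathcal F)$, so a unitary operator maps the outputs of $x'$ to those of $x$. Apply it to all slices and pieces of $x'$, keeping their names. Norms and orthogonality within $x'$ are preserved.

The differences $d_l=z_l-z_l'$ satisfy $\sum_{l\in\Omega}\mathbf a_ld_l=\mathbf 0$. If all of them vanish, the supports agree. Suppose they do not. Then $t\ge1$, and (10) gives
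$$d_l=w_l\sum_{a=0}^{t-1}g_a\lambda^{al},\qquad g_a\in L_2(\mathcal F).$$
By interpolation, any $t$ of the $d_l$ span the nonzero space $\mathcal G=\operatorname{span}\{g_a\}$.

Let $c_1$ count the paths with one edge. Among the paths with two edges, let $c_p$ count the *pure* ones, whose edges belong to the same signal, and let $c_x$ count the remaining, *mixed*, ones. We prove that
$$c_1+c_p\le t-1,\qquad c_1+c_x\le2t.\tag{11}$$
These bounds finish the proof. Every other path has at least three edges, and (3) gives $c\ge t+m-2N$. Hence
$$2N\ge3c-2c_1-c_p-c_x\ge3(m-2N)+1,$$
which contradicts $m\ge8N/3$.

**First bound.** The convex function $s\mapsto\max_{a:g_a\ne0}(\log_\lambda\|g_a\|+as)$ has at most $t-1$ corners. To a path with vertices $l_0,\dots,l_1$, attach the interval $(l_0-1/2,l_1+1/2)$. These intervals are disjoint.

Suppose one of them has no corner, and let $a$ attain the maximum on it. At each vertex $l$ of that path,
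$$\|g_b\|\lambda^{bl}\le\lambda^{-|a-b|/2}\|g_a\|\lambda^{al}.$$
Thus $d_l$ is a nonzero multiple of $g_a+r_l$, where $\|r_l\|/\|g_a\|\le2/(\sqrt\lambda-1)\le2/9$. Any two vertices of the path therefore satisfy
$$\frac{|\langle d_l,d_{l'}\rangle|}{\|d_l\|\,\|d_{l'}\|}\ge\cos\big(2\arcsin\tfrac29\big)>0.9.\tag{12}$$

On a one-edge path, the two vectors are, up to sign, the two pieces of one band. They are orthogonal, which violates (12).

On a pure two-edge path, the middle vector is a sum of two orthogonal pieces. The larger piece is orthogonal to the vector at the other end of its edge. The ratio (12) for that end and the middle is then at most $1/\sqrt2$.

So each path of these two kinds needs its own corner, which proves the first bound.

**Second bound.** Suppose $c_1+c_x\ge2t+1$, and consider only these paths. We *pass* their edges one at a time, in increasing order of offset within each signal. An edge marks its lower end before it is passed and its upper end afterwards. A vertex is *marked* if all its edges mark it. As in Lemma 1, every path has a marked vertex at every stage.

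Let $I$ consist of the marked vertices that lie on an unpassed edge of $x$ or a passed edge of $x'$. Let $I'$ consist of those that lie on a passed edge of $x$ or an unpassed edge of $x'$. These sets are disjoint, because a marked middle vertex has one passed and one unpassed edge, from different signals. Also $|I|+|I'|\ge2t+1$.

Within either signal, the lower piece of an unpassed edge is orthogonal to the upper piece of a passed edge. Hence
$$\langle z_l,z_{l'}\rangle=\langle z_l',z_{l'}'\rangle=0\qquad(l\in I,\ l'\in I').\tag{13}$$
We maintain the invariant
$$z_l'\perp\mathcal G\ \ (l\in I),\qquad z_{l'}\perp\mathcal G\ \ (l'\in I').\tag{14}$$
It holds initially, since all the vectors in (14) are then zero.

At any stage, one of the two sets has at least $t+1$ elements. By the symmetry between the signals, say it is $I$. If all edges of $x$ had been passed, then $z_l=0$ for every $l\in I$. By (14), each $d_l=-z_l'$ with $l\in I$ would be orthogonal to $\mathcal G$. This is impossible, since these vectors span $\mathcal G$.

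So we can pass the next edge of $x$. The set $I$ gains no vertex and loses at most one, and $I'$ gains at most one vertex $l'$. For each of the at least $t$ remaining $l\in I$, (13) and (14) give
$$\langle d_l,z_{l'}\rangle=\langle z_l,z_{l'}\rangle-\langle z_l',z_{l'}'\rangle-\langle z_l',d_{l'}\rangle=0.$$
Thus $z_{l'}\perp\mathcal G$, and (14) persists. The process can therefore continue forever, although there are only finitely many edges. This contradiction proves the second bound. ∎

## VI. Discussion

### A. Related work

Blind support recovery from a correlation matrix goes back to Feng and Bresler [4]. The guarantee with $4N$ channels is due to Mishali and Eldar [2]. The unitary alignment that starts the proof of Theorem 4 is taken from their Proposition 2.

Rank-aware uniqueness conditions [5], [6] lower the channel count when $\mathbf Q_0$ has large rank, but they gain little for strongly correlated bands. Power spectrum methods [7] reach lower rates by assuming stationarity. Our results assume neither large rank nor stationarity.

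The loss caused by straddling can also be reduced in hardware. With the finer slices $f_p=B/\rho$ mentioned in [1], the CTF guarantee uses $2(\rho+1)N$ channels, at total rate $2NB(1+1/\rho)$. Xiao and Wang [8] reach twice the occupied bandwidth with a different front end. They assume a lower bound on the band widths and use additional channels tuned to the estimated bands. Theorem 2 keeps the original fixed converter at rate exactly $2NB$, and it covers all of $\mathcal M$.

Several tools used here are classical. Lagged covariance matrices are standard in blind source separation [9], and trigonometric dual certificates are standard in super-resolution [10]. The operator $\Theta$ comes from the theory of four subspaces [11]. The dominant-term arguments of Section V are Newton polygon arguments.

### B. Concluding remarks

For the MWC with $f_s=f_p=B$, one correlation matrix cannot identify all supports at the minimal rate, whatever the waveforms. The best possible rate overhead lies between $25\%$ and one third, up to rounding, compared with the doubling in the CTF guarantee. A finite number of lags removes the overhead entirely. For the best converter, that number lies between $N/2$ and $O(N\log N)$ at every Nyquist rate.

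Both of these gaps remain open, and we do not prove a matching upper bound for intermediate $J$ in (4). We also give no efficient decoder and no guarantee under noise or finite observation time. The lower bound applies to every decoder that uses only $\mathbf Q_0,\dots,\mathbf Q_J$.
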